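# A SHORT PROOF OF MEAN-SQUARE STABILITY FOR ASYNCHRONOUS DIFFUSION ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work gives a short proof of the mean-square stability theorem of Zhao and Sayed for asynchronous diffusion. As in their model, the costs are strongly convex with bounded Hessians and a common minimizer, the gradient noise is unbiased with variance at most affine in the mean-square error, and agents and links switch on and off independently of the data. Each new iterate is a convex combination of old iterates and synchronous updates, so one application of Jensen's inequality handles both kinds of asynchrony. The resulting step-size condition and limiting error bound imply the original ones and do not depend on the activation probabilities. The same argument yields the rate bound and the steady-state formula for the linearized model with independent noise.

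***Index Terms***— Diffusion adaptation, asynchronous networks, mean-square stability, Jensen's inequality.

## 1. INTRODUCTION

Diffusion strategies let networked agents minimize a sum of costs by alternating stochastic-gradient steps with local averaging [2]. Zhao and Sayed [1] showed that they remain mean-square stable when agents and links fail at random. Their proof passes through a random mean-value Hessian, a random weighting matrix that contains the variance of the step-size, a vector recursion, and two lemmas from [2]. Later treatments allow general step-size distributions [3–5] or local updates [6]. The analysis in [3, 4] again uses the mean-value Hessian and the moments of the step-size. For on–off agents, its condition takes the form $\mu_k<\lambda_{k,\min}/(\lambda_{k,\max}^2+\alpha)$ (see [4, (23)]), which covers only part of the range in [1].

In this work, we treat idling as part of the averaging step. No moments of a random step-size then need to be computed, and the proof reduces to one estimate for an ordinary gradient step followed by Jensen's inequality. It occupies (9)–(15) below and relies on no result from the cited works. The ingredients have precedents. The use of convexity and of the largest individual error comes from [1–3], and the view of the gradient step as a contraction is used in [8]. Combettes and Pesquet [9] split a randomly activated update into its active and idle cases and obtain a rate of the same form as ours, for block-coordinate iterations with summable errors. For diffusion LMS, it was observed in [7] that random idling need not harm the steady state. Our contribution is to merge idling and combination into a single average, which shortens the proof of [1] and strengthens its conclusion.

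*Notation*: Random quantities are in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm. The subscripts in $\mu_{\max}$, $\mu_{\min}$ and $p_{\max}$ denote extremes over the agents. Constants in $O(\cdot)$ do not depend on the step-sizes or on time.

## 2. ASYNCHRONOUS DIFFUSION ADAPTATION

A network of $N$ agents seeks to

$$\underset{w\in\mathbb R^M}{\text{minimize}}\quad \sum_{k=1}^N J_k(w) \tag{1}$$

where all the $J_k$ have the same minimizer $w^o$. Starting from iterates with finite second moments, agent $k$ computes, for $i\ge1$,

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\boldsymbol\theta_k(i)\,\mu_k\big[\nabla J_k(\boldsymbol w_{k,i-1})+\boldsymbol v_{k,i}\big] \tag{2}$$

$$\boldsymbol w_{k,i}=\sum_{l}\boldsymbol a_{lk}(i)\,\boldsymbol\psi_{l,i} \tag{3}$$

Here $\mu_k>0$, and $\boldsymbol\theta_k(i)\in\{0,1\}$ indicates whether the agent is active. Let $\widetilde{\boldsymbol w}_{k,i}\triangleq w^o-\boldsymbol w_{k,i}$ and $m_i\triangleq\max_k\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^2$. Dropping the agent index denotes stacking over the network. The following assumptions are those of [1].

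**Assumption 1** (Bounded Hessian). *Each $J_k$ is twice differentiable and, for all $w$,*

$$0<\lambda_{k,\min}I_M\le\nabla^2J_k(w)\le\lambda_{k,\max}I_M \tag{4}$$

*We write $\Lambda_k\triangleq\{\lambda_{k,\min},\lambda_{k,\max}\}$.* ■

**Assumption 2** (Gradient noise). *For some $\alpha,\sigma_v^2\ge0$,*

$$\mathbb E(\boldsymbol v_{k,i}\,|\,\boldsymbol w_{i-1})=0,\qquad \mathbb E\|\boldsymbol v_{k,i}\|^2\le\alpha\,\mathbb E\|\widetilde{\boldsymbol w}_{k,i-1}\|^2+\sigma_v^2 \tag{5}$$

■

**Assumption 3** (Asynchronous model).

1. *The $\boldsymbol\theta_k(i)$ are independent Bernoulli variables with means $p_k\in(0,1]$.*
2. *The nominal weights satisfy $a_{lk}\ge0$ and $\sum_la_{lk}=1$. For $l\ne k$, the weight $\boldsymbol a_{lk}(i)$ equals $a_{lk}$ with probability $q_{lk}$ and is zero otherwise. The self-weight is $\boldsymbol a_{kk}(i)=1-\sum_{l\ne k}\boldsymbol a_{lk}(i)\ge a_{kk}$. Different links may be correlated.*
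3. *The switching variables $\boldsymbol\theta(i)$ and $\boldsymbol A_i\triangleq[\boldsymbol a_{lk}(i)]$ are independent of each other. Jointly, they are independent of $\boldsymbol v_i$ and everything generated before time $i$.* ■

The main theorem of [1], given there as (28)–(30), reads as follows. Let

$$\gamma_k^2\triangleq\max_{\lambda\in\Lambda_k}(1-p_k\mu_k\lambda)^2+p_k(1-p_k)\mu_k^2\lambda_{k,\max}^2$$

Under Assumptions 1–3, if

$$\mu_k<\min_{\lambda\in\Lambda_k}\frac{2\lambda}{p_k\lambda^2+(1-p_k)\lambda_{k,\max}^2+\alpha}\quad\text{for all }k \tag{6}$$

then the network is mean-square stable and

$$\limsup_{i\to\infty}m_i\le\frac{\max_k p_k\mu_k^2\sigma_v^2}{1-\max_k(\gamma_k^2+\alpha p_k\mu_k^2)} \tag{7}$$

For sufficiently small step-sizes, [1] further states that

$$\limsup_{i\to\infty}m_i\le B\triangleq\frac{\sigma_v^2}{2}\,\frac{p_{\max}}{\min_k(p_k\lambda_{k,\min})}\,\frac{\mu_{\max}^2}{\mu_{\min}} \tag{8}$$

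We prove a stronger form of (6)–(7). Inequality (8) needs a qualification, because Section 5 shows that it can fail as printed. We prove that it always holds up to a factor $1+O(\mu_{\max})$. We also prove it as printed when every agent sometimes idles, has a positive self-weight, and sometimes hears from a neighbor.

## 3. MEAN-SQUARE STABILITY ANALYSIS

Consider the error that agent $k$ would have after step (2) if it were active:

$$\boldsymbol y_{k,i}\triangleq g_k(\widetilde{\boldsymbol w}_{k,i-1})+\mu_k\boldsymbol v_{k,i},\qquad g_k(x)\triangleq x+\mu_k\nabla J_k(w^o-x) \tag{9}$$

We have $g_k(0)=0$. By (4), the Jacobian $I_M-\mu_k\nabla^2J_k$ of $g_k$ has norm at most $c_k\triangleq\max_{\lambda\in\Lambda_k}|1-\mu_k\lambda|$, so $g_k$ is $c_k$-Lipschitz. The two terms of $\boldsymbol y_{k,i}$ are orthogonal by (5), and hence

$$\mathbb E\|\boldsymbol y_{k,i}\|^2\le\beta_k\,\mathbb E\|\widetilde{\boldsymbol w}_{k,i-1}\|^2+\mu_k^2\sigma_v^2,\qquad\beta_k\triangleq c_k^2+\alpha\mu_k^2 \tag{10}$$

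Suppose that every $\beta_k<1$ or, equivalently, that

$$\boxed{\mu_k<\min_{\lambda\in\Lambda_k}\frac{2\lambda}{\lambda^2+\alpha}\quad\text{for all }k} \tag{11}$$

With $b\triangleq\max_k\mu_k^2\sigma_v^2/(1-\beta_k)$, inequality (10) gives

$$\mathbb E\|\boldsymbol y_{k,i}\|^2-b\le\beta_k\big(\mathbb E\|\widetilde{\boldsymbol w}_{k,i-1}\|^2-b\big) \tag{12}$$

An idle agent keeps its old error, so (2)–(3) say that

$$\widetilde{\boldsymbol w}_{k,i}=\sum_l\boldsymbol a_{lk}(i)\Big[(1-\boldsymbol\theta_l(i))\,\widetilde{\boldsymbol w}_{l,i-1}+\boldsymbol\theta_l(i)\,\boldsymbol y_{l,i}\Big] \tag{13}$$

This is a convex combination whose coefficients are independent of the vectors being combined. Writing $\bar a_{lk}\triangleq\mathbb E\,\boldsymbol a_{lk}(i)$, we get from Jensen's inequality and (12) that

$$\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^2-b\le\sum_l\bar a_{lk}\,(1-p_l+p_l\beta_l)\big(\mathbb E\|\widetilde{\boldsymbol w}_{l,i-1}\|^2-b\big) \tag{14}$$

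The $\bar a_{lk}$ are nonnegative and sum to one over $l$. Induction on $i$ therefore shows that, under Assumptions 1–3 and condition (11),

$$\boxed{m_i\le b+r^i\,m_0,\qquad r\triangleq1-\min_kp_k(1-\beta_k)<1} \tag{15}$$

This completes the stability proof. Neither the condition (11) nor the level $b$ involves $p_k$ or $q_{lk}$. Asynchrony enters (15) only through the rate $r$.

*Recovering (6)–(7)*: Condition (6) implies (11), since its denominators are at least as large. Expanding the squares shows that (6) is equivalent to $\gamma_k^2+\alpha p_k\mu_k^2<1$ for all $k$. The identity

$$1-p+p(1-\mu\lambda)^2=(1-p\mu\lambda)^2+p(1-p)\mu^2\lambda^2 \tag{16}$$

gives $p_k(1-\beta_k)\ge1-(\gamma_k^2+\alpha p_k\mu_k^2)$. Hence $b=\max_k\,p_k\mu_k^2\sigma_v^2/[p_k(1-\beta_k)]$ is at most the right-hand side of (7).

*Recovering (8)*: For small step-sizes we have $c_k=1-\mu_k\lambda_{k,\min}$. Since $1/\lambda_{k,\min}\le p_{\max}/\min_l(p_l\lambda_{l,\min})$, it follows that

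$$\boxed{b=\max_k\frac{\mu_k\sigma_v^2}{2\lambda_{k,\min}-\mu_k(\lambda_{k,\min}^2+\alpha)}\le\big(1+O(\mu_{\max})\big)\frac{\mu_{\min}}{\mu_{\max}}\,B} \tag{17}$$

This proves (8) up to the factor $1+O(\mu_{\max})$.

To remove that factor, suppose that every agent $k$ has $p_k<1$, $a_{kk}>0$, and a neighbor $l\ne k$ with $a_{lk}q_{lk}>0$. If $\mu_{\max}>2\mu_{\min}$, then (17) already gives (8) for small $\mu_{\max}$. So let $\mu_{\max}\le2\mu_{\min}$, and put $\boldsymbol s\triangleq\sum_j\boldsymbol a_{jk}(i)\boldsymbol\theta_j(i)\in[0,1]$.

With probability $q_{lk}p_l(1-p_k)$, the link from $l$ is on, $l$ is active, and $k$ is idle. On that event $\boldsymbol s(1-\boldsymbol s)\ge a_{lk}a_{kk}$. Since $\mathbb E\boldsymbol s\le p_{\max}$, we obtain $\mathbb E\boldsymbol s^2\le\kappa p_{\max}$ for some $\kappa<1$ that does not depend on $k$, $i$, or the step-sizes.

The noise term $\sum_j\boldsymbol a_{jk}(i)\boldsymbol\theta_j(i)\mu_j\boldsymbol v_{j,i}$ in (13) is orthogonal to the rest of (13). Bound the rest by Jensen's inequality as before. Bound the noise term by the triangle inequality in $L^2$, conditionally on the switching variables. The result is

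$$m_i\le\Big[1-\min_kp_k(1-c_k^2)\Big]m_{i-1}+\kappa p_{\max}\mu_{\max}^2(\alpha m_{i-1}+\sigma_v^2) \tag{18}$$

The total coefficient of $m_{i-1}$ is at most $1-2\mu_{\min}\min_k(p_k\lambda_{k,\min})+O(\mu_{\min}^2)$. Thus $\limsup_i m_i\le(1+O(\mu_{\max}))\kappa B$, which is at most $B$ for small $\mu_{\max}$.

## 4. STEADY-STATE PERFORMANCE

The remaining results of [1] concern a linearized recursion with independent noise, and they also follow from (15). We keep Assumptions 1–3 and condition (11), and add the steady-state model used in [1, Sec. 4].

**Assumption 4** (Steady-state model). *The $\boldsymbol A_i$ are identically distributed. The $\boldsymbol v_{k,i}$ have zero mean and covariances $R_{v,k}$. They are independent of one another, of the initial iterates, and of all switching variables.* ■

Let $H_k\triangleq\nabla^2J_k(w^o)$, $\mathcal H\triangleq\mathrm{diag}\{H_k\}$, $\mathcal R_v\triangleq\mathrm{diag}\{R_{v,k}\}$, $\boldsymbol{\mathcal A}_i\triangleq\boldsymbol A_i\otimes I_M$, and $\boldsymbol{\mathcal M}_i\triangleq\mathrm{diag}\{\boldsymbol\theta_k(i)\mu_kI_M\}$. Replacing each $J_k$ by its second-order Taylor polynomial at $w^o$ gives the error recursion

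$$\boldsymbol x_i=\boldsymbol{\mathcal B}_i\boldsymbol x_{i-1}+\boldsymbol{\mathcal A}_i^{\mathsf T}\boldsymbol{\mathcal M}_i\boldsymbol v_i,\qquad\boldsymbol{\mathcal B}_i\triangleq\boldsymbol{\mathcal A}_i^{\mathsf T}(I-\boldsymbol{\mathcal M}_i\mathcal H) \tag{19}$$

Let $\mathrm{bvec}(\cdot)$ list the entries of a matrix block by block; any fixed ordering will do. Let $\mathcal F$ be the matrix of the map $\Sigma\mapsto\mathbb E\,\boldsymbol{\mathcal B}_i^{\mathsf T}\Sigma\boldsymbol{\mathcal B}_i$ in these coordinates. This is the matrix specified by [1, (39), (48)]; the Kronecker expression printed in [1, (47)] is its transpose. With $\boldsymbol\Phi_i\triangleq\boldsymbol{\mathcal B}_i\cdots\boldsymbol{\mathcal B}_1$, the power $\mathcal F^i$ represents $\Sigma\mapsto\mathbb E\,\boldsymbol\Phi_i^{\mathsf T}\Sigma\boldsymbol\Phi_i$.

Applying (15) to the quadratic costs with no noise gives, for every deterministic $x$,

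$$\mathbb E\|\boldsymbol\Phi_ix\|^2\le Nr_0^i\|x\|^2,\qquad r_0\triangleq\max_k\big(1-p_k+p_k\|I_M-\mu_kH_k\|^2\big)<1 \tag{20}$$

By the Cauchy–Schwarz inequality, $\|\mathbb E\,\boldsymbol\Phi_i^{\mathsf T}\Sigma\boldsymbol\Phi_i\|\le Nr_0^i\|\Sigma\|$ for every $\Sigma$. Taking $i$th roots and then using (16), we bound the spectral radius of $\mathcal F$ by

$$\boxed{\rho(\mathcal F)\le r_0\le\max_k\big[\|I_M-p_k\mu_kH_k\|^2+p_k(1-p_k)\mu_k^2\|H_k\|^2\big]} \tag{21}$$

This contains both the stability of $\mathcal F$ and the rate bound [1, (52)].

Now unroll (19). The initial condition and the noise terms from different times are mutually orthogonal. With $\mathcal Y\triangleq\mathbb E\,\boldsymbol{\mathcal A}_i^{\mathsf T}\boldsymbol{\mathcal M}_i\mathcal R_v\boldsymbol{\mathcal M}_i\boldsymbol{\mathcal A}_i$, the noise injected $j$ steps ago contributes

$$\mathrm{Tr}\big(\mathcal Y\,\mathbb E\,\boldsymbol\Phi_j^{\mathsf T}\boldsymbol\Phi_j\big)=[\mathrm{bvec}(\mathcal Y)]^{\mathsf T}\mathcal F^j\,\mathrm{bvec}(I)$$

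to $\mathbb E\|\boldsymbol x_i\|^2$. The contribution of the initial condition vanishes in the limit by (20). Summing over $j$ gives the mean-square deviation formula [1, (54)]:

$$\boxed{\mathrm{MSD}\triangleq\lim_{i\to\infty}\frac1N\mathbb E\|\boldsymbol x_i\|^2=\frac1N[\mathrm{bvec}(\mathcal Y)]^{\mathsf T}(I-\mathcal F)^{-1}\mathrm{bvec}(I)} \tag{22}$$

*Accuracy of the linearization*: In [1], expression (22) is taken without proof as an approximation for non-quadratic costs. An error estimate was obtained in [4] for Lipschitz Hessians and state-dependent noise, by comparison with a linear recursion. Under Assumption 4, the same comparison is brief and needs no Lipschitz condition on the Hessians. Assume in addition that $\sup_{k,i}\mathbb E\|\boldsymbol v_{k,i}\|^4<\infty$, and let $\mu\triangleq\mu_{\max}\to0$ with $\mu_{\max}/\mu_{\min}$ bounded. Then $1-c_k=\mu_k\lambda_{k,\min}$ is of exact order $\mu$.

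The passage from (12) to (15) used only independence and convexity. It therefore applies to any vectors $\boldsymbol z_{k,i},\boldsymbol y_{k,i}$ related as in (13), with the same independence, and to any power $n\ge1$ of the norm. Explicitly, for $\beta_k'\in[0,1)$ and $b'\ge0$,

$$\begin{aligned}&\mathbb E\|\boldsymbol y_{k,i}\|^n\le\beta_k'\,\mathbb E\|\boldsymbol z_{k,i-1}\|^n+(1-\beta_k')b'\quad\text{for all }k,i\\ &\quad\Longrightarrow\quad\mathbb E\|\boldsymbol z_{k,i}\|^n\le b'+(r')^i\max_l\mathbb E\|\boldsymbol z_{l,0}\|^n\quad\text{for some }r'<1\end{aligned} \tag{23}$$

Run (19) from $\boldsymbol x_0=0$, with the same noise and switching variables as (2)–(3). By (15) and (17), $\mathbb E\|\boldsymbol x_{k,i}\|^2=O(\mu)$ for all $i$. Apply the standard inequality

$$\|u+t\|^4\le\|u\|^4+4\|u\|^2u^{\mathsf T}t+8\|u\|^2\|t\|^2+3\|t\|^4$$

to the active step, with $u=(I_M-\mu_kH_k)\boldsymbol x_{k,i-1}$ and $t=\mu_k\boldsymbol v_{k,i}$. The second term has zero mean, so the fourth moment of the active step is at most $c_k^4\,\mathbb E\|\boldsymbol x_{k,i-1}\|^4+O(\mu^3)$. Then (23) gives $\mathbb E\|\boldsymbol x_{k,i}\|^4=O(\mu^2)$ for all $i$.

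The remainder $\delta_k(x)\triangleq\nabla J_k(w^o-x)+H_kx$ is $o(\|x\|)$ at the origin and is bounded by $2\lambda_{k,\max}\|x\|$. For each $\epsilon>0$ there is thus a constant $C_\epsilon$ with $\|\delta_k(x)\|^2\le\epsilon\|x\|^2+C_\epsilon\|x\|^4$ for all $x$. Consequently, $\eta\triangleq\sup_{k,i}\mathbb E\|\delta_k(\boldsymbol x_{k,i})\|^2=o(\mu)$.

The gap $\boldsymbol z_{k,i}\triangleq\widetilde{\boldsymbol w}_{k,i}-\boldsymbol x_{k,i}$ obeys (13) with the active step

$$\boldsymbol y_{k,i}=g_k(\widetilde{\boldsymbol w}_{k,i-1})-g_k(\boldsymbol x_{k,i-1})+\mu_k\delta_k(\boldsymbol x_{k,i-1})$$

Its norm is at most $c_k\|\boldsymbol z_{k,i-1}\|+(1-c_k)\|\delta_k(\boldsymbol x_{k,i-1})\|/\lambda_{k,\min}$. By convexity of the square, (23) applies with $n=2$, $\beta_k'=c_k$, and $b'=\eta/\min_k\lambda_{k,\min}^2$. Hence $\limsup_i\mathbb E\|\boldsymbol z_i\|^2=o(\mu)$. Since $\mathbb E\|\boldsymbol x_i\|^2=O(\mu)$, the Cauchy–Schwarz inequality yields

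$$\boxed{\limsup_{i\to\infty}\Big|\frac1N\mathbb E\|\widetilde{\boldsymbol w}_i\|^2-\mathrm{MSD}\Big|=o(\mu)} \tag{24}$$

## 5. AN EXACTLY SOLVABLE EXAMPLE

Take $M=1$ and two agents with equal initial iterates and common parameters $\mu$, $p$, $\lambda_{\min}$, $\lambda_{\max}$. Let $J_k(w)=\lambda w^2/2$, where $\lambda\in\{\lambda_{\min},\lambda_{\max}\}$ maximizes $|1-\mu\lambda|$. Let $a_{12}=a_{21}=1$, with arbitrary link probabilities. Let $\boldsymbol v_{k,i}=\pm(\alpha\boldsymbol w_{k,i-1}^2+\sigma_v^2)^{1/2}$, with independent fair signs and $\sigma_v^2>0$.

Assumptions 1–3 hold, and (10) is an equality. Exactly one coefficient in (13) is nonzero, so Jensen's inequality is an equality as well. Therefore

$$m_i=(1-p+p\beta)\,m_{i-1}+p\mu^2\sigma_v^2 \tag{25}$$

If $\beta\ge1$, then $m_i\to\infty$. If $\beta<1$, then $m_i\to b$ at rate $r$. Thus, for every $p\in(0,1]$, the condition (11) and the constants in (15) cannot be improved under Assumptions 1–3 alone.

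When $\lambda_{\min}=\lambda_{\max}=\lambda$, the limit is $\mu\sigma_v^2/[2\lambda-\mu(\lambda^2+\alpha)]$. This exceeds $B=\mu\sigma_v^2/(2\lambda)$ for every stable step-size, so (8) does need the qualification made in Section 2.

Finally, the gain over (6) can be large. For $\lambda_{\min}=1$, $\lambda_{\max}=10$, $\alpha=0$, and $p=1/2$, condition (6) requires $\mu<4/101$, whereas (11) allows every $\mu<1/5$. Since (11) is the synchronous case $p_k=1$ of (6), the narrowing of the guaranteed step-size range reported in [1] comes from the estimates used there and not from asynchrony.
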